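\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}

\title{Hebbian subspace learning at the minimax rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Hebbian/anti-Hebbian network of Pehlevan, Hu and Chklovskii models how neurons might learn a principal subspace by local rules, and it has been an open problem to bound the number of samples it needs.
We prove that the online network, started at random with small feedforward weights, attains the minimax error rate after a polynomial burn-in that depends only polylogarithmically on the dimension.
The proof adapts the mechanism by which Mixon, Parshall and Pi explained neural collapse.
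\end{abstract}

\section{Introduction}

Suppose we observe independent copies $x_1,x_2,\ldots$ of a random vector $x\in\R^n$ with $\|x\|_2\leq1$.
Let $\lambda_1\geq\cdots\geq\lambda_n\geq0$ be the eigenvalues of $A:=\E xx^\top$, fix $k<n$, and put
\[
g:=\lambda_k-\lambda_{k+1},
\qquad
\Lambda:=\lambda_1+\cdots+\lambda_k,
\qquad
\kappa:=\lambda_1/\lambda_k.
\]
Assuming $g>0$, we wish to learn the orthogonal projection $\Pi$ onto the span of the top $k$ eigenvectors.
Pehlevan, Hu and Chklovskii~\cite{PehlevanHC:15} derived a network of $k$ neurons for this purpose.
In the form given in~\cite{PehlevanSC:18}, with equal learning rates for the two kinds of synapses, it has feedforward weights $\bar W_t\in\R^{k\times n}$ and positive definite lateral weights $\bar M_t\in\R^{k\times k}$.
The rows of $F_t:=\bar M_t^{-1}\bar W_t$ are called \textit{neural filters}.
The network responds to $x_t$ with $y_t:=F_{t-1}x_t$, and then updates
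\begin{equation}
\label{eq.network}
\bar W_t=(1-\eta_t)\bar W_{t-1}+\eta_ty_tx_t^\top,
\qquad
\bar M_t=(1-\eta_t)\bar M_{t-1}+\eta_ty_ty_t^\top.
\end{equation}
Each synapse sees only the two neurons it connects, and nothing is ever orthonormalized.
Even so, two properties emerge in simulations:

\medskip

\noindent
\textbf{(PS1) Orthonormal filters.}
$F_tF_t^\top$ approaches $I_k$.

\medskip

\noindent
\textbf{(PS2) Principal subspace.}
The row space of $F_t$ approaches the range of $\Pi$.

\medskip

\noindent
The error $\|F_t^\top F_t-\Pi\|_F^2$ measures both at once.
How fast does it decay?

Existing theory mostly concerns the differential equation obtained by sending $\eta_t$ to zero.
Pehlevan, Sengupta and Chklovskii~\cite{PehlevanSC:18} determined its linearly stable equilibria, and Centorrino, Bullo and Russo~\cite{CentorrinoBR:25} studied the regime of infinitely fast lateral synapses.
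Recently, Lipshutz and Lipshutz~\cite{LipshutzL:26} established its convergence from almost every initialization, with no bound on the time required.
They identify as a goal a convergence rate for the online algorithm, analogous to the one that Chou and Wang~\cite{ChouW:20} proved for Oja's single neuron~\cite{Oja:82}.
The same problem is raised for related networks in~\cite{LipshutzBGSC:21,MindenPC:18}.
When written in terms of $F_t$, the update~\eqref{eq.network} is also Yang's PAST algorithm~\cite{Yang:95}, whose classical analysis is likewise asymptotic~\cite{Yang:96}.
We know of no finite-sample guarantee for~\eqref{eq.network} from a random start.

Much more is known about Oja's $k$-dimensional algorithm, which orthonormalizes at every step and is therefore not local.
Allen-Zhu and Li~\cite{AllenZhuL:17} bounded its error by $\Lambda/(g^2t)$ up to logarithms, and they proved a lower bound of order $k\lambda_k/(g^2t)$ for all algorithms; see also~\cite{HuangNW:21,JainJKNS:16}.
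These upper bounds rest on the fact that Oja's subspace is the image of a fixed subspace under a product of independent matrices.
In~\eqref{eq.network}, the lateral weights act as a data-dependent preconditioner that destroys this structure.

In this paper, we show that the network attains the optimal rate $k\lambda_k/(g^2t)$, with no logarithmic loss.
The strategy comes from the work of Mixon, Parshall and Pi~\cite{MixonPP:20} on neural collapse.
They start near the origin, where one block of variables decouples and the remaining dynamics are linear.
This linear phase steers the trajectory toward an invariant subspace, on which a self-duality relation between two weight matrices makes the nonlinear dynamics tractable.
(Small initialization plays a related role in matrix sensing~\cite{StogerS:21}.)
Section~2 states our result and identifies the self-duality relation for~\eqref{eq.network}.
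Section~3 follows the noisy trajectory through its linear and nonlinear phases, and Section~4 lists what remains open.

\section{Small initialization and self-duality}

Let $G\in\R^{k\times n}$ have independent standard Gaussian entries, independent of the data.
We use the \textbf{small initialization}
\[
\bar W_0:=\varepsilon\,(GG^\top)^{-1/2}G,
\qquad
\bar M_0:=I_k.
\]
With $\varepsilon=1$, this is an initialization of the kind suggested in~\cite{LipshutzL:26}.

\begin{theorem}
\label{thm.main}
There are absolute constants $C,C_1,C_2,C_3>0$ for which the following holds.
Fix $\delta\in(0,\frac19)$ and $\beta\geq2$, put $L:=\log\frac{n}{g\delta}$, and take any integer
\[
T\geq C_3\,\frac{\beta^2k^3\kappa^3L^2}{\delta^4}\cdot\frac{\lambda_1\Lambda}{g^3}.
\]
Run~\eqref{eq.network} from the small initialization with
\[
\varepsilon:=e^{-C_1kL\lambda_1/g},
\qquad
\alpha:=\frac{C_2k\kappa L}{gT},
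\qquad
\eta_t:=\begin{cases}1/(t+\alpha^{-1})&\text{if }t\leq T,\\ 2\beta\lambda_k/(gt)&\text{if }t>T.\end{cases}
\]
Then there is an event $\mathcal G$ of probability at least $1-9\delta$ such that for every $t\geq3T$,
\[
\E\Big[1_{\mathcal G}\,\|F_t^\top F_t-\Pi\|_F^2\Big]
\leq C\beta\,\frac{k\lambda_k}{g^2t}+\frac{C}{\lambda_k}\Big(\frac{3T}{t}\Big)^\beta.
\]
\end{theorem}

The first term dominates once $t\geq(3T)^{\beta/(\beta-1)}$, and it involves none of $n$, $\kappa$ and $\delta$.
For constant $\beta$, it matches the lower bound of~\cite{AllenZhuL:17}.
Since our upper bound discards an event of small probability, we record a version of that lower bound which holds with constant probability.

\begin{lemma}
Suppose $n\geq2k$, $0<3g\leq\lambda\leq\frac1{2k}$ and $t\geq\lambda/g^2$.
For every estimator $\hat\Pi$ based on $t$ samples, there is a distribution on the unit ball with $\lambda_k=\lambda$ and $\lambda_{k+1}=\lambda-g$ under which $\|\hat\Pi-\Pi\|_F^2\geq\frac{k\lambda}{512g^2t}$ with probability at least $\frac17$.
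\end{lemma}

\begin{proof}
We use Assouad's method.
Put $m:=\lambda-\frac g2$ and $s:=(\frac{\lambda}{16g^2t})^{1/2}$, and draw $\sigma\in\{\pm1\}^k$ uniformly.
For each $i\leq k$, place masses $\frac12(m\pm g\sqrt{1-s^2})$ on $e_{2i-1}$ and $e_{2i}$, and masses $\frac12(m\pm\sigma_igs)$ on $\frac1{\sqrt2}(e_{2i-1}\pm e_{2i})$.
Place the remaining mass at $0$.
Each $2\times2$ block of $A$ has eigenvalues $\lambda$ and $\lambda-g$, and $\Pi_{2i-1,2i}=\sigma_is/2$.
If two sign vectors differ in one entry, then the laws of the sample have Kullback--Leibler divergence at most $8tg^2s^2/\lambda=\frac12$, and hence total variation distance at most $\frac12$.
Thus, $\hat\Pi_{2i-1,2i}$ fails to have sign $\sigma_i$ with probability at least $\frac14$.
With probability at least $\frac17$, there are then at least $k/8$ such failures, each costing at least $s^2/4$.
\end{proof}

We now prepare for the proof of Theorem~\ref{thm.main}.
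The constants $C_1$, $C_2$, $C_3$ are chosen sufficiently large in that order, while $C$ and $c$ denote positive absolute constants that do not depend on them.
We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\E_t$ for expectation given $G,x_1,\ldots,x_t$.
Let the columns of $U$ and $V$ be orthonormal eigenvectors for $\lambda_1,\ldots,\lambda_k$ and $\lambda_{k+1},\ldots,\lambda_n$, respectively, and put
\[
A_U:=U^\top AU,
\quad
A_V:=V^\top AV,
\quad
\rho:=\frac g{\lambda_k},
\quad
\gamma:=\frac{2\beta}\rho,
\quad
\theta:=\frac{g}{100\lambda_1},
\quad
b:=\sqrt{1-\varepsilon^2}.
\]
Since $g\leq\lambda_k\leq\lambda_1\leq\Lambda\leq1$, our parameters satisfy
\begin{equation}
\label{eq.parameters}
\alpha\leq\frac{C_2}{C_3}\cdot\frac{\delta^4g^2}{k^2\kappa^2L\lambda_1\Lambda}\leq\theta,
\qquad
\alpha\lambda_kT=\frac{C_2kL\lambda_1}g,
\qquad
T\geq2\gamma.
\end{equation}

It is convenient to turn the averages in~\eqref{eq.network} into sums.
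Put $a_t:=\prod_{s=1}^t(1-\eta_s)^{-1}$, $\alpha_t:=a_t-a_{t-1}=\eta_ta_t$, $W_t:=a_t\bar W_t$ and $M_t:=a_t\bar M_t$.
Then $F_t=M_t^{-1}W_t$ and
\[
W_t=W_{t-1}+\alpha_ty_tx_t^\top,
\qquad
M_t=M_{t-1}+\alpha_ty_ty_t^\top\succeq I.
\]
For $t\leq T$, we have $a_t=1+\alpha t$ and $\alpha_t=\alpha$.
The sequence $\alpha_t$ is nondecreasing, since $\alpha_{T+1}=\frac{\gamma a_T}{T+1-\gamma}\geq\alpha$ and $\frac{\alpha_{t+1}}{\alpha_t}=\frac{t}{t+1-\gamma}$ for $t>T$.
Define
\begin{gather*}
P_t:=M_t^{-1},
\qquad
h_t:=\alpha_{t+1}\|P_t\|,
\qquad
O_t:=(M_t^2-b^2I)^{-1/2}W_t,\\
K_t:=W_t^\top P_tW_t=F_t^\top M_tF_t,
\qquad
S_t:=F_tAF_t^\top.
\end{gather*}
We think of $h_t$ as the effective step size; note that $h_t\leq\alpha$ for $t<T$.
Finally, let $\Pi_t$ be the orthogonal projection onto the row space of $W_t$, and put
\[
f_t:=\Lambda-\tr(A\Pi_t)\geq0,
\qquad
d_t:=\|\Pi_tV\|_F.
\]
When $W_t$ has rank $k$, the number $d_t^2=\frac12\|\Pi_t-\Pi\|_F^2$ is the sum of the squared sines of the principal angles, and so $\|\Pi_t-\Pi\|\leq d_t$.

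Our self-duality relation is $W_tW_t^\top\approx M_t^2-b^2I$.
In the continuum limit, it is exact by the computation behind Lemma~2 of~\cite{LipshutzL:26}.
We need it to hold in discrete time with small \textit{relative} error, because $W_t$ may become exponentially ill conditioned.
This is part~(a) of the following.

\begin{lemma}\
\label{lem.identities}
\begin{itemize}
\item[(a)]
If $h_s\leq1$ for every $s\leq t$, then
\[
\|F_t\|^2\leq2,
\qquad
\|O_tO_t^\top-I\|\leq h_t,
\qquad
\|F_tF_t^\top-I\|\leq\|P_t\|^2+h_t.
\]
\item[(b)]
With $r_t:=(I-F_{t-1}^\top F_{t-1})x_t$, we have
\[
K_t=K_{t-1}+\alpha_tx_tx_t^\top-\frac{\alpha_tr_tr_t^\top}{1+\alpha_ty_t^\top P_{t-1}y_t}.
\]
\item[(c)]
If $W_t$ has rank $k$, then $gd_t^2\leq f_t\leq\lambda_1d_t^2$ and $\Pi_tA\Pi_t\succeq(\lambda_k-f_t)\Pi_t$.
\end{itemize}
\end{lemma}

\begin{proof}
For (a), the identity $W_{s-1}x_s=M_{s-1}y_s$ shows that the increments of $W_sW_s^\top$ and $M_s^2$ have the same linear terms.
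Therefore,
\[
W_tW_t^\top=M_t^2-b^2I+D_t,
\qquad
D_t:=\sum_{s=1}^t\alpha_s^2(\|x_s\|^2-\|y_s\|^2)y_sy_s^\top.
\]
Since $M_t-I=\sum_{s\leq t}\alpha_sy_sy_s^\top$, we always have $D_t\preceq\alpha_{t+1}(M_t-I)$.
For $s\leq t$, this gives
\[
F_sF_s^\top=I-b^2P_s^2+P_sD_sP_s\preceq(1+h_s)I\preceq2I.
\]
Hence $\|x_s\|^2-\|y_s\|^2\geq-1$ for $s\leq t$, and so also $D_t\succeq-\alpha_{t+1}(M_t-I)$.
Now conjugate both bounds on $D_t$ by $P_t$ and by $(M_t^2-b^2I)^{-1/2}$, using $\frac{m-1}{m^2-b^2}\leq\frac1m$ for $m\geq1$.

For (b), write $W_t=M_tF_{t-1}+\alpha_ty_tr_t^\top$ and $x_t=F_{t-1}^\top y_t+r_t$.
Expanding $W_t^\top P_tW_t$ gives
\[
K_t=K_{t-1}+\alpha_tx_tx_t^\top-\alpha_t(1-\alpha_ty_t^\top P_ty_t)r_tr_t^\top,
\]
and the Sherman--Morrison formula does the rest.

For (c), we have $f_t=\tr(A_U(I-U^\top\Pi_tU))-\tr(A_VV^\top\Pi_tV)$, where $I-U^\top\Pi_tU$ and $V^\top\Pi_tV$ are both positive semidefinite with trace $d_t^2$.
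Thus $\tr(N\Pi_t)\leq f_t\leq\lambda_1d_t^2$, where $N:=V(\lambda_kI-A_V)V^\top$.
The remaining claims follow from $N\succeq gVV^\top$ and $A\succeq\lambda_kI-N$.
\end{proof}

\section{The effect of local learning}

While $W_t$ is small, $M_t$ stays close to $I$.
The lateral weights then decouple, and $W_t$ follows the linear process
\[
\tilde W_t:=W_0(I+\alpha x_1x_1^\top)\cdots(I+\alpha x_tx_t^\top).
\]
We first show that this phase lasts long enough to find the principal subspace.
To analyze $\tilde W_t$, we apply the second moment method of~\cite{JainJKNS:16} in the $k$th exterior power.
Put
\[
t_0:=\Big\lceil\frac{C_1kL}{8\alpha g}\Big\rceil,
\qquad
s_0:=\alpha t_0,
\]
so that $t_0\leq T/2$ and $\varepsilon\leq e^{-4\lambda_1s_0}$.

\begin{theorem}
\label{thm.linear}
With probability at least $1-5\delta$, we have $f_{t_0}\leq\delta\theta\lambda_k$.
\end{theorem}

\begin{proof}
The matrix $I+\alpha x_tx_t^\top$ acts on $\bigwedge^k\R^n$ as $I+\alpha X_t$, where $X_t$ is the derivation induced by $x_tx_t^\top$.
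Indeed, in an orthonormal basis that starts with the direction of $x_t$, one sees this identity and also that $X_t$ is $\|x_t\|^2$ times an orthogonal projection.
In particular, $X_t^2\preceq X_t$.
The mean $\E X_t$ is the derivation induced by $A$.
It has eigenvalue $\Lambda$ at the wedge product $e$ of the columns of $U$, and its other eigenvalues are at most $\Lambda-g$.
Put
\[
B_t:=(I+\alpha X_t)\cdots(I+\alpha X_1),
\qquad
\Sigma_t:=\E B_tB_t^\top,
\qquad
\mu:=1+(2\alpha+\alpha^2)\Lambda\leq2.
\]
Since $\E(I+\alpha X_t)^2\preceq I+(2\alpha+\alpha^2)\E X_t\preceq\mu I$, induction gives $\Sigma_t\preceq\mu^tI$.
Writing $v_t:=e^\top\Sigma_te$ and $q_t:=\tr\Sigma_t-v_t$, we also have
\[
v_t+q_t\leq\mu v_{t-1}+(\mu-2\alpha g)q_{t-1},
\qquad
v_t\geq(1+2\alpha\Lambda)v_{t-1}.
\]
Subtracting gives $\mu^{-t}q_t\leq(1-\alpha g)\mu^{-(t-1)}q_{t-1}+\alpha^2\Lambda$, and therefore
\[
\mu^{-t_0}q_{t_0}\leq n^ke^{-gs_0}+\alpha\Lambda/g.
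\]

Let $\omega_0$ be the wedge product of the rows of $G$.
Then $\E\omega_0\omega_0^\top=k!\,I$, and $\omega:=B_{t_0}\omega_0$ represents the row space of $\tilde W_{t_0}$.
By Markov's inequality, $\|\omega\|^2-\langle e,\omega\rangle^2\leq k!\,q_{t_0}/\delta$ except with probability $\delta$.

Next, we bound $\langle e,\omega\rangle^2$ from below.
The variable $e^\top B_{t_0}e$ has mean $(1+\alpha\Lambda)^{t_0}$ and second moment at most $\mu^{t_0}\leq(1+\alpha\Lambda)^{2t_0}e^{\alpha\Lambda s_0}$, and $\alpha\Lambda s_0\leq\delta/8$ by~\eqref{eq.parameters}.
By Chebyshev's inequality, $\|B_{t_0}^\top e\|^2\geq\mu^{t_0}/8$ except with probability $\delta$.
Since $B_{t_0}^\top e$ is a wedge product of $k$ vectors and is independent of $G$, the ratio $\langle e,\omega\rangle^2/\|B_{t_0}^\top e\|^2$ is distributed as the squared determinant of a $k\times k$ Gaussian matrix.
This is a product $\chi_1^2\cdots\chi_k^2$ of independent chi-squared variables.
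Conditioning on all factors but the first,
\[
\mathbb P\Big\{\prod_{j=1}^k\chi_j^2\leq\frac{\delta^2}{k^2}\,k!\Big\}
\leq\sqrt{\frac2\pi}\cdot\frac\delta k\cdot\prod_{j=2}^k\E\sqrt{\frac j{\chi_j^2}}
\leq\delta,
\]
since the expectation equals $\sqrt\pi$ for $j=2$ and is at most $\sqrt{j/(j-2)}$ for $j\geq3$.
Let $\tilde\Pi$ project onto the row space of $\tilde W_{t_0}$, and let $\phi_1,\ldots,\phi_k$ be its principal angles with $\Pi$.
Outside of the three exceptional events,
\begin{equation}
\label{eq.linear}
\frac12\|\tilde\Pi-\Pi\|_F^2
\leq\prod_{i=1}^k(1+\tan^2\phi_i)-1
=\frac{\|\omega\|^2}{\langle e,\omega\rangle^2}-1
\leq\frac{8k^2}{\delta^3}\Big(n^ke^{-gs_0}+\frac{\alpha\Lambda}g\Big).
\end{equation}

It remains to compare $W_{t_0}$ with $\tilde W_{t_0}$.
For $t<T$, we have $W_{t+1}=W_t+\alpha P_tW_tx_{t+1}x_{t+1}^\top$ with $P_t\preceq I$, and so $\E_t\|W_{t+1}\|_F^2\leq(1+3\alpha\lambda_1)\|W_t\|_F^2$.
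By the maximal inequality for nonnegative supermartingales, except with probability $\delta$,
\[
\max_{t\leq t_0}\|W_t\|_F\leq R:=\varepsilon\sqrt{k/\delta}\;e^{3\lambda_1s_0/2}.
\]
Lemma~\ref{lem.identities}(a) shows that $W_t$ has rank $k$ and $0\preceq I-P_t\preceq\frac12(M_t^2-b^2I)\preceq W_tW_t^\top$.
Moreover,
\[
W_{t_0}-\tilde W_{t_0}
=\sum_{t=1}^{t_0}\alpha(P_{t-1}-I)W_{t-1}x_tx_t^\top(I+\alpha x_{t+1}x_{t+1}^\top)\cdots(I+\alpha x_{t_0}x_{t_0}^\top).
\]
Since $\E(I+\alpha xx^\top)^2\preceq(1+3\alpha\lambda_1)I$, the $t$th term times the indicator of $\|W_{t-1}\|_F\leq R$ has expected Frobenius norm at most $\alpha R^3e^{3\lambda_1s_0/2}$.
Outside of a fifth event of probability $\delta$, Markov's inequality then gives
\[
\zeta:=\varepsilon^{-1}\|W_{t_0}-\tilde W_{t_0}\|_F
\leq\varepsilon^2k^{3/2}\delta^{-5/2}s_0e^{6\lambda_1s_0}
\leq e^{3L-gs_0}.
\]
Every singular value of $\tilde W_{t_0}$ is at least $\varepsilon$, and so $\frac1{\sqrt2}\|\tilde\Pi-\Pi_{t_0}\|_F=\|\tilde\Pi(I-\Pi_{t_0})\|_F\leq\zeta$.
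Combining this with~\eqref{eq.linear} and Lemma~\ref{lem.identities}(c),
\[
f_{t_0}\leq\frac{16\lambda_1k^2}{\delta^3}\Big(n^ke^{-gs_0}+\frac{\alpha\Lambda}g\Big)+2\lambda_1e^{6L-2gs_0}.
\]
By~\eqref{eq.parameters} and $gs_0\geq C_1kL/8$, this is at most $\delta g/(100\kappa)=\delta\theta\lambda_k$.
\end{proof}

At time $t_0$, the weights lie near $\{W:WV=0\}$, which is an invariant subspace of the mean dynamics.
However, the filters are still tiny.
They grow to unit length at different times, during which $P_t$ is far from a multiple of the identity.
The next lemma shows that the row space survives this process.
By self-duality, the row space moves by gradient ascent with a nearly symmetric positive preconditioner, however ill conditioned $W_t$ may be.

\begin{lemma}
\label{lem.descent}
If $h_s\leq\frac1{100}$ for every $s\leq t$, then $\E_tf_{t+1}\leq f_t+40\lambda_1\Lambda h_t^2$.
\end{lemma}

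\begin{proof}
Write $x:=x_{t+1}$, $H:=(O_tO_t^\top)^{1/2}$, $Q:=H^{-1}O_t$ and $B:=\alpha_{t+1}H^{-1}P_tH$.
Then $Q^\top Q=\Pi_t$, and Lemma~\ref{lem.identities}(a) gives $\|B\|\leq2h_t$ and $\|B-\alpha_{t+1}P_t\|\leq4h_t^2$.
Since $P_t$ commutes with $M_t^2-b^2I$,
\[
W_{t+1}=(M_t^2-b^2I)^{1/2}H(Q+BQxx^\top).
\]
Put $z:=Qx$, $r:=(I-\Pi_t)x$, $w:=Bz$ and $w':=w/(1+z^\top w)$.
Then $Q+wx^\top=(I+wz^\top)Q'$, where $Q':=Q+w'r^\top$ has Gram matrix $I+\|r\|^2w'w'^\top$.
It follows that
\begin{align*}
\tr(A\Pi_{t+1})
&=\tr(Q'AQ'^\top)-\frac{\|r\|^2\,w'^\top Q'AQ'^\top w'}{1+\|r\|^2\|w'\|^2}\\
&\geq\tr(A\Pi_t)+2w'^\top QAr-\lambda_1\|w'\|^2
\geq\tr(A\Pi_t)+2w^\top QAr-8\lambda_1\|w\|^2,
\end{align*}
where the last step uses $\|w'\|\leq2\|w\|$ and $\|w'-w\|\leq2\|w\|^2$.
We have $\E_t\|w\|^2\leq4h_t^2\Lambda$.
Also, $\E_t[w^\top QAr]=\tr(B^\top\Gamma)$, where $\Gamma:=QA(I-\Pi_t)AQ^\top$ is positive semidefinite with trace at most $\lambda_1\Lambda$.
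Since $\tr(P_t\Gamma)\geq0$, we get $\tr(B^\top\Gamma)\geq-4h_t^2\lambda_1\Lambda$, and the claim follows.
\end{proof}

We call a time $t\geq t_0$ \textbf{regular} if
\begin{align}
\tag{R1}\label{eq.r1}
&f_t\leq\theta\lambda_k,\\
\tag{R2}\label{eq.r2}
&M_t\succeq\tfrac{1}{512k}\lambda_ka_tI&&\text{in case }t\geq T,\\
\tag{R3}\label{eq.r3}
&M_t\succeq(\lambda_k-\tfrac g2)a_tI\quad\text{and}\quad U^\top K_tU\succeq\tfrac12a_tA_U&&\text{in case }t\geq2T.
\end{align}
Let $\tau$ be the first time $t\geq t_0$ that is not regular.
For $t\geq T$, we have $\alpha_{t+1}\leq2\gamma a_t/t$.
Hence, for every $t<\tau$,
\begin{equation}
\label{eq.steps}
h_t\leq\bar h_t\leq\theta,
\qquad
\bar h_t:=\begin{cases}\alpha&\text{if }t<T,\\2048\beta k/(gt)&\text{if }t\geq T,\end{cases}
\end{equation}
and so Lemmas~\ref{lem.identities} and~\ref{lem.descent} apply.
If $T\leq t<\tau$, then \eqref{eq.r2} and~\eqref{eq.parameters} give $\|P_t\|\leq\theta$, while \eqref{eq.r1} gives $d_t^2\leq\frac1{100\kappa}$.
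Write $\Delta_t:=F_t^\top F_t-\Pi$, and note that $\|\Delta_t\|\leq\|F_tF_t^\top-I\|+d_t$.
For these $t$, Lemma~\ref{lem.identities} yields
\begin{equation}
\label{eq.mature}
\|F_tF_t^\top-I\|\leq2\theta,
\qquad
S_t\succeq(1-3\theta)\lambda_kI,
\qquad
\kappa\|\Delta_t\|^2\leq\tfrac1{50}.
\end{equation}

\begin{theorem}
\label{thm.regular}
With probability at least $1-9\delta$, we have $\tau=\infty$.
\end{theorem}

\begin{proof}
We begin with \eqref{eq.r1}.
Our choice of $T$ gives
\[
40\lambda_1\Lambda\sum_{t\geq0}\bar h_t^2
\leq\frac{C\lambda_1\Lambda(C_2^2k^2\kappa^2L^2+\beta^2k^2)}{g^2T}
\leq\delta\theta\lambda_k.
\]
By Lemma~\ref{lem.descent} and~\eqref{eq.steps}, the process $f_{t\wedge\tau}+40\lambda_1\Lambda\sum_{s\geq t\wedge\tau}\bar h_s^2$ is a nonnegative supermartingale for $t\geq t_0$.
Theorem~\ref{thm.linear} and the maximal inequality then show that, except with probability $7\delta$,
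\begin{equation}
\label{eq.stay}
f_{t\wedge\tau}\leq\theta\lambda_k\qquad\text{for every }t\geq t_0.
\end{equation}

Next, we show that every eigenvalue of $M_t$ is large by time $T$.
Let $u_1,\ldots,u_k$ be the eigenvalues of $(M_t-bI)^{-1}$, and let $p_t$ be their sum.
Then $p_t$ is nonincreasing, and $p_0\leq2k/\varepsilon^2$.
Suppose $t_0\leq t<\tau\wedge T$ and put $z:=O_tx_{t+1}$, so that $\|z\|^2\leq2$ and $\E_tzz^\top\succeq\frac12\lambda_kI$ by Lemma~\ref{lem.identities}.
Since $y_{t+1}=P_t(M_t^2-b^2I)^{1/2}z$, the Sherman--Morrison formula gives
\[
p_t-p_{t+1}=\frac{\alpha z^\top Jz}{1+\alpha z^\top P_t^2(M_t+bI)z},
\qquad
J:=P_t^2(M_t+bI)(M_t-bI)^{-1}.
\]
The denominator lies in $[1,2]$.
The $i$th eigenvalue of $M_t$ lies between $\max\{1,u_i^{-1}\}$ and $1+u_i^{-1}$, and so the $i$th eigenvalue of $J$ lies between $\frac{u_i^2}{1+u_i}$ and $\frac{4u_i^2}{1+u_i}$.
Thus $\|J\|\leq\frac{4kp_t^2}{k+p_t}$, and $\tr J\geq\frac{p_t^2}{k+p_t}$ by Cauchy--Schwarz.
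Therefore,
\[
\xi_t:=\frac{k+p_t}{p_t^2}(p_t-p_{t+1})
\qquad\text{satisfies}\qquad
0\leq\xi_t\leq8\alpha k,
\qquad
\E_t\xi_t\geq\tfrac14\alpha\lambda_k.
\]
Since $e^{-u}\leq1-\frac u2$ on $[0,1]$, we get $\E_te^{-\xi_t/(8\alpha k)}\leq e^{-\lambda_k/(64k)}$.
Recalling that $t_0\leq T/2$, Markov's inequality gives
\[
\mathbb P\Big\{\tau\geq T\text{ and }\sum_{t=t_0}^{T-1}\xi_t\leq\frac{\alpha\lambda_kT}{32}\Big\}
\leq e^{-\lambda_kT/(256k)}\leq\delta.
\]
The function $\varphi(p):=k/p-\log p$ is convex with $\varphi'(p)=-(k+p)/p^2$, and so $\varphi(p_{t+1})\geq\varphi(p_t)+\xi_t$.
Outside of the above event, $\tau\geq T$ thus implies
\[
\frac{2k}{p_T}\geq\varphi(p_T)\geq\frac{\alpha\lambda_kT}{32}-\log\frac{2k}{\varepsilon^2}\geq\frac{\alpha\lambda_kT}{64},
\]
where the last step uses~\eqref{eq.parameters}.
Since $M_T\succeq p_T^{-1}I$ and $a_T\leq2\alpha T$, we conclude that
\begin{equation}
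\label{eq.grown}
\tau\geq T\qquad\Longrightarrow\qquad M_T\succeq\tfrac1{256k}\lambda_ka_TI.
\end{equation}

For later times, we use the matrix Freedman inequality~\cite{Tropp:11}.
It states that if a symmetric $k\times k$ martingale starts at $0$, has increments of norm at most $R$, and has predictable quadratic variation of norm at most $v$, then its smallest eigenvalue falls below $-d$ with probability at most $k\exp(-\frac{d^2/2}{v+Rd/3})$.
Put
\[
Y_s:=A_U^{-1/2}U^\top(x_sx_s^\top-r_sr_s^\top)UA_U^{-1/2}.
\]
For $T<s\leq\tau$, we have $\|r_s\|\leq1$ and $U^\top r_s=-U^\top\Delta_{s-1}x_s$, and so~\eqref{eq.mature} gives
\[
\E_{s-1}Y_s\succeq\tfrac{49}{50}I,
\qquad
\|Y_s\|\leq\lambda_k^{-1},
\qquad
\E_{s-1}Y_s^2\preceq3\lambda_k^{-1}I.
\]
Similarly, $\|y_s\|^2\leq2$ and $\E_{s-1}(y_sy_s^\top)^2\preceq4\lambda_1I$.
Fix $t>T$ and consider the bounds
\begin{equation}
\label{eq.freedman}
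\sum_{T<s\leq t\wedge\tau}\alpha_s(y_sy_s^\top-S_{s-1})\succeq-\frac{\theta\lambda_ka_t}{8k}I,
\qquad
\sum_{T<s\leq t\wedge\tau}\alpha_s(Y_s-\E_{s-1}Y_s)\succeq-\frac{a_t}5I.
\end{equation}
Since $\sum_{s\leq t}\alpha_s^2\leq\alpha_ta_t$, we may take $(R,v)=(2\alpha_t,4\lambda_1\alpha_ta_t)$ for the first sum and $(R,v)=(2\alpha_t/\lambda_k,3\alpha_ta_t/\lambda_k)$ for the second.
As $a_t/\alpha_t=t/\gamma$, each bound fails with probability at most $ke^{-t/t_*}$, where $t_*:=C\beta k^2\kappa\lambda_1^2/g^3$.
Now $T/t_*\geq cC_3\beta L^2$ and $\log(2kt_*/\delta)\leq C\beta L$.
Thus, \eqref{eq.freedman} holds for all $t>T$ except with probability $2kt_*e^{-T/t_*}\leq\delta$.

Finally, suppose that \eqref{eq.stay}, \eqref{eq.grown} and~\eqref{eq.freedman} all hold, and yet $t:=\tau$ is finite.
Then \eqref{eq.r1} holds at time $t$.
If $t\geq T$, then
\[
M_t\succeq\Big(\frac{a_T}{256k}+(1-3\theta)(a_t-a_T)-\frac{\theta a_t}{8k}\Big)\lambda_kI,
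\]
which implies \eqref{eq.r2}.
If $t\geq2T$, then $a_T/a_t\leq e^{-\gamma/2}\leq e^{-2/\rho}\leq\rho/4$.
Since $\theta\leq\rho/100$, the same display implies the first half of \eqref{eq.r3}.
The second half follows from Lemma~\ref{lem.identities}(b):
\[
A_U^{-1/2}U^\top K_tUA_U^{-1/2}
\succeq\sum_{T<s\leq t}\alpha_sY_s
\succeq\Big(\frac{49}{50}\cdot\frac34-\frac15\Big)a_tI
\succeq\frac{a_t}2I.
\]
Hence $\tau$ is regular, a contradiction.
\end{proof}

The function $f_t$ confines the trajectory, but the sharp rate requires a different measure of error.
We use $\tr(V^\top K_tV)$, which weights the error of the filters by the lateral matrix.
With this weighting, every principal direction contributes a comparable amount of noise, and this is why $k\lambda_k$ appears in place of $\Lambda$.

\begin{proof}[Proof of Theorem~\ref{thm.main}]
Take $\mathcal G:=\{\tau=\infty\}$, which has the required probability by Theorem~\ref{thm.regular}.
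Put $\psi_t:=\tr(V^\top K_tV)/a_t$.
Lemma~\ref{lem.identities}(b) gives $\tr K_t\leq k\varepsilon^2+a_t-1$, and so $0\leq\psi_t\leq1$.

Suppose $2T\leq t<\tau$.
By \eqref{eq.r3}, the matrix $U^\top K_tU=(F_tU)^\top M_t(F_tU)$ is invertible, and
\[
P_t=F_tU(U^\top K_tU)^{-1}U^\top F_t^\top\preceq\frac2{a_t}F_tUA_U^{-1}U^\top F_t^\top.
\]
Since $F_t^\top F_tU=U+\Delta_tU$, it follows from~\eqref{eq.mature} that
\[
\tr(P_tS_t)
\leq\frac2{a_t}\|A^{1/2}(U+\Delta_tU)A_U^{-1/2}\|_F^2
\leq\frac{2k}{a_t}(1+\sqrt\kappa\|\Delta_t\|)^2
\leq\frac{3k}{a_t}.
\]
Next, \eqref{eq.mature} gives $S_t\succeq\lambda_{k+1}I$, and \eqref{eq.r3} gives $\|F_tV\|_F^2\leq\psi_t/(\lambda_k-\frac g2)$.
Therefore,
\begin{align*}
\E_t\big[\|V^\top x_{t+1}\|^2-\|V^\top r_{t+1}\|^2\big]
&=2\tr(F_tVA_VV^\top F_t^\top)-\tr(V^\top F_t^\top S_tF_tV)\\
&\leq\lambda_{k+1}\|F_tV\|_F^2
\leq(1-\tfrac\rho2)\psi_t.
\end{align*}
We substitute these estimates into Lemma~\ref{lem.identities}(b), using $\frac1{1+u}\geq1-u$ and $\|r_{t+1}\|\leq1$:
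\[
a_{t+1}\E_t\psi_{t+1}
\leq a_t\psi_t+\alpha_{t+1}(1-\tfrac\rho2)\psi_t+\frac{3k\alpha_{t+1}^2}{a_t}.
\]
Divide by $a_{t+1}$, and recall that $\eta_{t+1}=\frac\gamma{t+1}\leq\frac12$ and $\frac{\rho\gamma}2=\beta$.
The numbers $\bar\psi_t:=\E[1_{\{t<\tau\}}\psi_t]$ then satisfy
\[
\bar\psi_t\leq\Big(1-\frac\beta t\Big)\bar\psi_{t-1}+\frac{6k\gamma^2}{t^2}
\qquad\text{for }t>2T.
\]
The sequence $\frac{6k\gamma^2}{(\beta-1)t}$ satisfies the reverse inequality, and $\prod_{s=2T+1}^t(1-\frac\beta s)\leq(\frac{3T}t)^\beta$.
Hence
\begin{equation}
\label{eq.rate}
\E[1_{\mathcal G}\psi_t]\leq\bar\psi_t\leq\frac{48\beta k\lambda_k^2}{g^2t}+\Big(\frac{3T}t\Big)^\beta.
\end{equation}

It remains to pass from $\psi_t$ to the error.
On $\mathcal G$ and for $t\geq3T$, we have $d_t^2\leq2\|F_tV\|_F^2\leq4\psi_t/\lambda_k$, and so Lemma~\ref{lem.identities}(a) gives
\[
\|F_t^\top F_t-\Pi\|_F^2
\leq2\|F_tF_t^\top-I\|_F^2+4d_t^2
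\leq4k\|P_t\|^4+4kh_t^2+\frac{16\psi_t}{\lambda_k}.
\]
By \eqref{eq.r3}, we have $\|P_t\|\leq\frac2{\lambda_ka_t}$ and $h_t\leq\frac{8\beta}{gt}$.
Since $\lambda_ka_T\geq2k$, $\gamma\geq\beta$ and $t\geq\beta/\lambda_k$,
\[
k\|P_t\|^4\leq k\|P_t\|\leq\frac{a_T}{a_t}\leq\Big(\frac{3T}t\Big)^\beta,
\qquad
kh_t^2\leq\frac{64\beta k\lambda_k}{g^2t}.
\]
Together with~\eqref{eq.rate}, these bounds prove the theorem.
\end{proof}

\section{Discussion}

We showed that the online Hebbian/anti-Hebbian network learns orthonormal filters for the principal subspace at the minimax rate, for every bounded distribution with an eigengap.
In this sense, local learning rules cost at most a constant factor in the long run.
We do not claim that the burn-in is optimal.
Ours scales like $g^{-3}$, whereas $g^{-2}$ suffices for Oja's algorithm~\cite{AllenZhuL:17} and for a single neuron~\cite{ChouW:20}.
The main loss occurs in Lemma~\ref{lem.descent}, which lets noise accumulate while the filters grow.
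Can this loss be avoided?
Our initialization is exponentially small in $k\lambda_1/g$, although only $\log(1/\varepsilon)$ enters the sample complexity.
Does a similar bound hold for $\varepsilon=1$, or with learning rates that are not tuned to the spectrum?
Finally, the self-duality in Lemma~\ref{lem.identities}(a) relies on equal learning rates for the two kinds of synapses.
What finite-sample guarantees hold for unequal rates, or for the networks that perform canonical correlation analysis~\cite{LipshutzBGSC:21}?

\end{document}
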